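# Exact Coverage and Optimal Prediction Sets under $f$-Divergence Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust conformal inference enlarges a prediction set until it covers under every test distribution in an $f$-divergence ball. The standard guarantee, due to Cauchois, Gupta, Ali and Duchi, is a lower bound on coverage. We find the exact worst-case coverage of split conformal prediction, for every sample size, divergence and radius. The same value is a lower bound for every method with that level under exchangeability, including full conformal prediction. For smooth divergences it exceeds the earlier bounds by an explicit term of order $n^{-1/2}$. We then show that every threshold rule is dominated in the worst case by an order statistic of random rank. This gives the exact number of observations needed for a finite robust threshold, which for the Kullback–Leibler divergence is smaller than earlier bounds require by an unbounded factor. Finally, we show that deterministic ranks have an excess size that does not vanish with $n$. For bounded scores with density bounded below, we give a finite-sample valid procedure that approaches the oracle size at the minimax rate $n^{-1/2}$.

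*Keywords:* Conformal inference, Distribution shift, $f$-divergences, Minimax optimality, Order statistics

## 1 Introduction

A prediction set is calibrated on one population and is often used on another. Protection against this change is expensive: it pushes the calibration quantile into the tail of the score distribution, where data are scarce and sets are large. It is therefore important to know how much protection a given set provides, and whether a smaller set could provide the same.

To make these questions precise, let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. from $Q_0$, and let the test point $Z_{n+1}\sim Q$ be independent of them. Let $f$ be closed and convex on $[0,\infty)$, finite on $(0,\infty)$, with $f(1)=0$. For the Lebesgue decomposition $Q=r\,Q_0+Q_\perp$, set
$$D_f(Q\|Q_0)=\int f(r)\,dQ_0+f'(\infty)\,Q_\perp(\mathcal Z),$$
where $f'(\infty)=\lim_{t\to\infty}f(t)/t$ and $\infty\cdot0=0$. We fix $\rho>0$ and $\alpha\in(0,1)$, and seek coverage $1-\alpha$ whenever $D_f(Q\|Q_0)\le\rho$.

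We have two aims. In Section 2 we replace the coverage bound of Cauchois et al. [5] by the exact value, for a larger class of methods. In Section 3 we use this value to find optimal thresholds.

### 1.1 Background: robust split conformal inference

Given a fixed score function $s$, write $S_i=s(Z_i)$. Let $P_0$ and $F_0$ be the distribution and c.d.f. of the score under $Q_0$. Split conformal prediction returns $\{z:s(z)\le S_{(k)}\}$, where $S_{(k)}$ is the $k$th smallest of $S_1,\dots,S_n$, with $S_{(0)}=-\infty$ and $S_{(n+1)}=\infty$. We write $U_{(k)}$ for the order statistics of $n$ uniform variables, with $U_{(0)}=0$ and $U_{(n+1)}=1$.

An event of $Q_0$-probability $\beta$ has $Q$-probability at least
$$g(\beta)=\inf\Big\{z\in[0,1]:\ \beta f\Big(\frac z\beta\Big)+(1-\beta)f\Big(\frac{1-z}{1-\beta}\Big)\le\rho\Big\}.$$
The function $g$ is convex, continuous and nondecreasing, with $g(0)=0$ and $g(\beta)<\beta$ on $(0,1)$ [5]. Let $\beta_\alpha=\sup\{\beta:g(\beta)\le1-\alpha\}$, so that $g(\beta_\alpha)=1-\alpha$ when $\beta_\alpha<1$.

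Written in terms of the rank $k$, the main theorem of Cauchois et al. [5, Theorem 1] is
$$\mathbb P(S_{n+1}\le S_{(k)})\ge g\Big(\frac k{n+1}\Big).\tag{1}$$
Their corrected procedure accordingly takes $k=\lceil(n+1)\beta_\alpha\rceil$. The proof of (1) passes through the stronger bound
$$\mathbb P(S_{n+1}\le S_{(k)})\ge \mathbb E\,g(U_{(k)}).\tag{2}$$
Heinlein, Alamo and Lucia [9, Lemma 3] state a bound for general randomized programs that specializes to (2). It is the best marginal bound we know of for this problem.

### 1.2 Related work

The function $g$ also arises in chance-constrained programming [10]. Later work on robust conformal inference separates covariate shift from conditional shift [1], or uses Lévy–Prokhorov balls [2]. Xu, Lanzetti and Paccagnan [19] give asymptotically tight, high-probability certificates for the worst-case risk of a realized model. Our object, as in (1), is marginal coverage. Ramos, Graziadei and Cabezas [15] describe realized coverage for a given pair of score distributions as a transported Beta law. We optimize over the test distribution and over the method.

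Several of our tools come from elsewhere. Conditioning on the unordered sample is the basis of conformal prediction [18], and weighting its points by a likelihood ratio is due to Tibshirani et al. [17]. Li [12] uses such permutation arguments to obtain optimal sets under covariate shift. The rearrangement step in Theorem 1 is an analogue of Border's inequalities for symmetric auctions [4]. Reduction to order-based rules by Ramsey's theorem appears in [14, 6]. Randomization is known to help in robust testing [11] and in distributionally robust optimization [7].

### 1.3 A motivating example

Bounds (1) and (2) remain true if $Q$ is chosen after the validation sample is seen. In the model, however, $Q$ is fixed, so it cannot place its extra mass just beyond the realized threshold.

To see the effect, take $f(t)=(t-1)^2$, continuous scores, and the threshold $S_{(n)}$. A test point with $F_0(S_{n+1})=u$ is missed with probability $u^n$. If $F_0(S_{n+1})$ has density $r$, the Cauchy–Schwarz inequality gives
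$$\int_0^1r(u)u^n\,du\le\frac{1+n\sqrt{\rho/(2n+1)}}{n+1}.$$
When $\rho\le n^2/(2n+1)$, a density affine in $u^n$ attains equality. Inequality (1) bounds the same miscoverage by $(1+\sqrt{\rho n})/(n+1)$.

For $\rho=1$ and $\alpha=.05$, inequality (1) thus asks for 438 observations, whereas 237 suffice. Corollary 2 will show that no finite threshold rule succeeds with 236.

## 2 Exact robust predictive inference

### 2.1 Characterizing worst-case coverage

A *method* maps $Z_1,\dots,Z_n$, and possibly independent randomness, to a set $\hat C\subset\mathcal Z$. It has *level* $\beta$ if $\mathbb P(Z_{n+1}\in\hat C)\ge\beta$ for every exchangeable sequence $Z_1,\dots,Z_{n+1}$. Examples include full conformal prediction with any symmetric learner [18], and the jackknife+ at its guaranteed level [3]. All maps are assumed jointly measurable.

We allow the level to be a random variable $B\in[0,1]$, independent of the data. Its associated *random rank* is
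$$K=\lfloor(n+1)B+\xi\rfloor\in\{0,\dots,n+1\},\tag{3}$$
where $\xi$ is an independent uniform variable on $[0,1)$. Given $B=\beta$, the threshold $S_{(K)}$ has level $\beta$. Every random rank arises in this way, by taking $B=K/(n+1)$.

Define the *profile* of $K$ by
$$h_{n,K}(u)=\sum_{j=0}^n\mathbb P(K>j)\,b_j(u),\qquad b_j(u)=\binom nj u^j(1-u)^{n-j}.$$
For $u<1$ this equals $\mathbb P(U_{(K)}>u)$. Let $\mathcal R$ be the set of probability densities $r$ on $[0,1]$ with $\int f(r)\le\rho$, and put
$$\Gamma(h)=\inf_{r\in\mathcal R}\int_0^1r(u)h(u)\,du,\qquad G_{n,k}=\Gamma(h_{n,k}).$$

**Theorem 1.** *Let $\hat C_\beta$ be a method of level $\beta$ for each value $\beta$ of $B$, and let $K$ be the rank (3).*

*(a) For all $Q_0$ and $Q$ with $D_f(Q\|Q_0)\le\rho$,*
$$\mathbb P(Z_{n+1}\in\hat C_B)\ge\Gamma(h_{n,K}).$$

*(b) For every $Q_0$ under which the score has a continuous distribution,*
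$$\inf_{Q:\,D_f(Q\|Q_0)\le\rho}\mathbb P(S_{n+1}\le S_{(K)})=\Gamma(h_{n,K}).$$

Appendix A.1 contains the proof. In particular, every method of level $k/(n+1)$ has coverage at least $G_{n,k}$, and this number cannot be raised. For split conformal prediction we may take $Z_i=S_i$, so that only the divergence between the score distributions matters, as in [5].

The value is easy to compute. By standard duality [16], with $f^*(y)=\sup_{t\ge0}\{ty-f(t)\}$,
$$\Gamma(h)=\sup_{\lambda>0,\ \eta\in\mathbb R}\Big\{\eta-\lambda\rho-\lambda\int_0^1f^*\Big(\frac{\eta-h(u)}\lambda\Big)du\Big\},$$
which is a concave problem in two variables.

The next proposition shows that Theorem 1 contains (1) and (2). It also shows that a random level that is valid in the population needs no finite-sample correction. We prove it in Appendix A.2.

**Proposition 1.** *For $1\le k\le n$, we have $G_{n,k}\ge\mathbb E\,g(U_{(k)})\ge g(k/(n+1))$. For any random level $B$, with $\varphi_B(u)=\mathbb P(B>u)$, we have $\Gamma(h_{n,K})\ge\Gamma(\varphi_B)$.*

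### 2.2 Quantifying the gain in coverage

The size of the gain depends on the curvature of $f$. The following condition holds for the Kullback–Leibler (KL), $\chi^2$ and Hellinger divergences.

**Assumption A.** On $(0,\infty)$, the function $f$ is twice continuously differentiable and $f''>0$.

For $\beta\in(0,1)$ with $g(\beta)>0$, define
$$r_-=\frac{g(\beta)}\beta,\qquad r_+=\frac{1-g(\beta)}{1-\beta},\qquad D=f'(r_+)-f'(r_-).$$
With $W$ standard normal and $\Phi$ its c.d.f., set
$$\kappa(\beta)=\sqrt{\beta(1-\beta)}\;\mathbb E\Big[W\,(f')^{-1}\big(f'(r_-)+D\,\Phi(W)\big)\Big].$$

**Theorem 2.** *Let Assumption A hold, and let $I\subset(0,1)$ be a compact interval on which $g>0$. Then $\kappa>0$ on $I$. Uniformly over $\beta=k/(n+1)\in I$,*
$$G_{n,k}=g(\beta)+\frac{\kappa(\beta)}{\sqrt n}+O\Big(\frac1n\Big),\qquad\text{whereas}\qquad\mathbb E\,g(U_{(k)})=g(\beta)+O\Big(\frac1n\Big).$$

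**Corollary 1.** *Let Assumption A hold and let $\beta_\alpha<1$. The smallest rank with $G_{n,k}\ge1-\alpha$ is*
$$k_n^\star=n\beta_\alpha-\frac{\kappa(\beta_\alpha)}{g'(\beta_\alpha)}\sqrt n+O(1).$$

We prove both results in Appendix A.3. The finite-sample correction in [5] raises the rank above $n\beta_\alpha$. The best correction lowers it, by order $\sqrt n$.

**Example 1** ($\chi^2$-divergence). For $f(t)=(t-1)^2$, we have $r_+-r_-=\sqrt{\rho/(\beta(1-\beta))}$. Since $\mathbb E[W\Phi(W)]=1/(2\sqrt\pi)$, the gain over (1) is $\sqrt{\rho/(4\pi n)}+O(1/n)$ at every level in $I$.

## 3 Procedures for optimal robust prediction

### 3.1 Reducing arbitrary thresholds to random ranks

A *threshold rule* is any possibly randomized function $T\in[-\infty,\infty]$ of $S_1,\dots,S_n$. Let $\mathrm{cov}(T)$ be the infimum of $\mathbb P(S_{n+1}\le T)$ over all score distributions $P_0$ and test distributions $P$ with $D_f(P\|P_0)\le\rho$. The rule is *valid* if $\mathrm{cov}(T)\ge1-\alpha$.

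Such a rule may interpolate between scores or extrapolate beyond them. The next theorem shows that this does not help in the worst case. We write $F_0^-(t)=P_0(S<t)$.

**Theorem 3.** *For every threshold rule $T$ there is a random rank $K$, independent of the data, with the following properties. For all $f$ and $\rho$, and all continuous nondecreasing losses $\ell$ on $[0,1]$,*
$$\begin{aligned}
\mathrm{cov}(T)&\le\Gamma(h_{n,K})=\mathrm{cov}(S_{(K)}),\\
\sup_{P_0}\mathbb E\,\ell(F_0^-(T))&\ge\mathbb E\,\ell(U_{(K)})=\sup_{P_0}\mathbb E\,\ell(F_0^-(S_{(K)})),\\
\sup_{P_0}\mathbb P(T=\infty)&\ge\mathbb P(K=n+1).
\end{aligned}$$

The proof is in Appendix B.1. At every $n$, the minimax loss over all valid rules is therefore the minimum of $\mathbb E\,\ell(U_{(K)})$ subject to $\Gamma(h_{n,K})\ge1-\alpha$. As $\Gamma$ is concave, this is a convex program in the distribution of $K$.

Theorem 3 also determines how much data robust validation requires. Let $n^\star$ be the least $n$ admitting a valid rule with $T<\infty$ almost surely under every $P_0$. Let $n_1$ and $n_2$ be the least $n$ for which (1) and (2), respectively, certify coverage $1-\alpha$ for some $k\le n$.

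**Corollary 2.** *We have $n^\star=\min\{n:G_{n,n}\ge1-\alpha\}$. For $f(t)=t\log t$, with $\rho$ fixed and $\alpha\downarrow0$,*
$$n^\star=(1+o(1))\,\frac{e^{\rho/\alpha+1}}\rho,\qquad\text{whereas}\qquad n_1\ge n_2\ge(1-o(1))\,\frac{e^{\rho/\alpha-1}}\alpha .$$

We give the proof in Appendix B.2. Both earlier bounds overstate the necessary sample size by a factor of order at least $1/\alpha$.

### 3.2 Achieving the oracle size

Theorem 2 says that sampling noise in the threshold improves worst-case coverage. This suggests adding noise deliberately. For smooth score distributions, spreading the level over a width $\varepsilon$ gains coverage of order $\varepsilon$ and costs size of order $\varepsilon^2$. The resulting saving can be large.

**Example 2** (KL-divergence). Let $f(t)=t\log t$ and $\alpha\le1/2$. With $V$ uniform on $[0,1]$, set
$$\lambda=\frac\rho\alpha+2,\qquad a=\log\frac{\lambda}{e^{2\alpha}-1}\ge0,\qquad B=1-e^{-a-\lambda V}.$$
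Substituting $u=1-e^{-x}$ gives $\int_0^1e^{\lambda(1-\varphi_B)}=1+\lambda e^{-a}=e^{2\alpha}$. The Gibbs variational inequality then gives
$$\lambda\int r(1-\varphi_B)\le\rho+2\alpha=\alpha\lambda\qquad\text{for all }r\in\mathcal R.$$
By Theorem 1 and Proposition 1, this random level is valid for every $n$ and every $Q_0$.

Now suppose $P_0(S>t)=e^{-t^\nu}$. As $n\to\infty$, our threshold converges in distribution to $(a+\lambda V)^{1/\nu}$. The threshold of [5] converges to $(-\log(1-\beta_\alpha))^{1/\nu}$, and $-\log(1-\beta_\alpha)\sim\rho/\alpha$ as $\alpha\downarrow0$. The ratio of the means of these limits thus tends to $\nu/(\nu+1)$. For Laplace residuals, the mean interval length is halved.

The best random level depends on $P_0$, so we learn it from data. For the rest of this section, all scores and thresholds lie in $[0,1]$, and we set $S_{(0)}=0$ and $S_{(n+1)}=1$. We measure the size of a set by its threshold, as is natural for intervals built from absolute residuals.

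Our benchmark is an oracle that knows $P_0$:
$$\mathrm{OPT}(P_0)=\inf\big\{\mathbb E\,T:\ \mathbb P_{S\sim P}(S\le T)\ge1-\alpha\ \text{ whenever }D_f(P\|P_0)\le\rho\big\}.$$
Here $T$ ranges over random variables in $[0,1]$ independent of $S$. Every valid rule has $\mathbb E\,T\ge\mathrm{OPT}(P_0)$.

> **Algorithm 1: Learned-rank validation**
>
> **Input:** scores $S_1,\dots,S_n$ with $n\ge2$; parameters $f,\rho,\alpha$.
>
> **Initialize:** form disjoint subsamples $S'$ and $S''$ of size $m=\lfloor n/2\rfloor$.
>
> **Do:** over distributions $w$ of a rank $K\in\{0,\dots,m+1\}$, minimize $\sum_kw_kS'_{(k)}$ subject to $\Gamma(h_{m,K})\ge1-\alpha$. Let $\hat w$ be the minimizer of least Euclidean norm.
>
> **Return:** $\hat T=S''_{(K)}$, where $K$ is drawn from $\hat w$.

The feasible set is compact and convex, and it contains the point mass at $m+1$. Let $\mathcal P_\Lambda$ be the class of distributions on $[0,1]$ with a density bounded below by $1/\Lambda$.

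**Theorem 4.**

*(a) Algorithm 1 is valid, with no condition on the distribution $P_0$ on $[0,1]$. For every $f,\rho,\alpha$ and every $P_0\in\mathcal P_\Lambda$,*
$$\mathbb E\,\hat T\le\mathrm{OPT}(P_0)+\frac{7\Lambda}{\sqrt n}.$$

*(b) Suppose $\beta_\alpha<1$ and $\Lambda>\alpha/(1-\beta_\alpha)$. There is $c>0$ such that, for all large $n$, every valid rule satisfies*
$$\sup_{P_0\in\mathcal P_\Lambda}\{\mathbb E\,T-\mathrm{OPT}(P_0)\}\ge\frac c{\sqrt n}.$$

*(c) Let Assumption A hold, let $\beta_\alpha<1$, and let $P_0\in\mathcal P_\Lambda$ have a continuous density. Every valid sequence of deterministic ranks $k_n$ satisfies*
$$\liminf_{n\to\infty}\mathbb E\,S_{(k_n)}\ge F_0^{-1}(\beta_\alpha)>\mathrm{OPT}(P_0).$$

Appendix B.3 contains the proof. Part (c) applies to the corrected procedure of [5], whose excess size therefore stays bounded away from zero at every such $P_0$. Algorithm 1 has the same coverage guarantee and removes this excess at the minimax rate.

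## 4 Discussion and conclusions

The functional $\Gamma$ gives the exact marginal coverage of split conformal prediction under $f$-divergence shift. It also determines the minimal validation sample size and the optimal threshold rules.

Our gains use the independence of the test point from the validation sample, which is also a hypothesis of [5, Theorem 1], and from the random level. They do not apply to an adversary who sees the realized threshold. Randomized levels also make realized set sizes more variable. We have not addressed the choice of $\rho$, nor the minimax excess size for unbounded scores or vanishing densities.

## A Proofs of results on exact coverage

### A.1 Proof of Theorem 1

We begin with a lemma that handles singular test distributions.

**Lemma 1.** *Let $h:[0,1]\to[0,1]$ be continuous. Let $r\ge0$ satisfy $\mu:=1-\int r\ge0$ and $\int f(r)+\mu f'(\infty)\le\rho$. Then $\int rh+\mu h(1)\ge\Gamma(h)$.*

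*Proof.* Convexity gives $f(t+x)\le f(t)+xf'(\infty)$ for $t,x\ge0$. Hence $r+(\mu/\varepsilon)\mathbf 1_{[1-\varepsilon,1]}$ belongs to $\mathcal R$. Integrate it against $h$ and let $\varepsilon\downarrow0$. ∎

*Part (a).* Fix $\beta$, and set
$$\theta_j(\beta)=\min\{1,((n+1)\beta-j)_+\},\qquad j=0,\dots,n.$$
By (3), $\mathbb E\,\theta_j(B)=\mathbb P(K>j)$.

For $z\in\mathcal Z^{n+1}$, let $c_i(z)$ be the probability that $\hat C_\beta$ contains $z_i$ when it is given the other $n$ points in uniformly random order. A uniformly random permutation of $z$ is exchangeable. Therefore, for every $z$,
$$\sum_{i=1}^{n+1}c_i(z)\ge(n+1)\beta,\qquad0\le c_i(z)\le1.$$

These constraints have two consequences. First, $c_i(z)\ge\theta_n(\beta)$ for every $i$. Second, a sum $\sum_i x_ic_i$ with $x_i\ge0$ is minimized by putting all the weight on the smallest $x_i$, so that
$$\sum_{i=1}^{n+1}x_ic_i(z)\ge\sum_{j=0}^n\theta_j(\beta)\,x_{(j+1)}.\tag{4}$$

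Write $Q=r\,Q_0+Q_\perp$ and $\mu=Q_\perp(\mathcal Z)$, and let $\mathbb E_0$ denote expectation under $Q_0^{n+1}$. The validation points are i.i.d., so the coverage of $\hat C_\beta$ equals $\int c_{n+1}\,d(Q_0^n\otimes Q)$. By symmetry, $\mathbb E_0[r(Z_i)c_i]$ does not depend on $i$. Thus
$$\mathbb P(Z_{n+1}\in\hat C_\beta)\ge\frac1{n+1}\,\mathbb E_0\sum_{i=1}^{n+1}r(Z_i)c_i+\mu\,\theta_n(\beta).$$

Let $r^\uparrow$ be the quantile function of $r(Z)$ under $Q_0$. The $(j+1)$st smallest of $n+1$ uniform variables has density $(n+1)b_j$. Hence the $(j+1)$st smallest of the $r(Z_i)$ has mean $(n+1)\int r^\uparrow b_j$. Applying (4) with $x_i=r(Z_i)$ and averaging over $B$ gives
$$\mathbb P(Z_{n+1}\in\hat C_B)\ge\int r^\uparrow h_{n,K}+\mu\,h_{n,K}(1).$$
Finally, $\int r^\uparrow=1-\mu$ and $\int f(r^\uparrow)+\mu f'(\infty)=D_f(Q\|Q_0)\le\rho$. Lemma 1 now gives the claim.

*Part (b).* For $r\in\mathcal R$, define $dQ(z)=r(F_0(s(z)))\,dQ_0(z)$. Since $F_0(S)$ is uniform under $Q_0$, we have $D_f(Q\|Q_0)=\int f(r)\le\rho$, and $F_0(S_{n+1})$ has density $r$.

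Given $F_0(S_{n+1})=u$, the number of validation scores below $S_{n+1}$ is $\mathrm{Bin}(n,u)$. Coverage occurs exactly when this number is less than $K$. The coverage is therefore $\int rh_{n,K}$. Taking the infimum over $r$ and using (a) proves the equality. ∎

### A.2 Proof of Proposition 1

Let $r\in\mathcal R$. Jensen's inequality on $[0,u]$ and on $(u,1]$ gives $\int_0^ur\ge g(u)$ for $u\in(0,1)$. Together with the convexity of $g$, this yields
$$\int rh_{n,k}=\mathbb E\int_0^{U_{(k)}}r\ \ge\ \mathbb E\,g(U_{(k)})\ \ge\ g\Big(\frac k{n+1}\Big).$$

For the second claim, we view $h_{n,K}$ as the Kantorovich polynomial of $\varphi_B$. Let $I_j=[\frac j{n+1},\frac{j+1}{n+1})$, so that
$$\mathbb P(K>j)=\mathbb E\,\theta_j(B)=(n+1)\int_{I_j}\varphi_B.$$
Define $\tilde r$ to equal $(n+1)\int rb_j$ on $I_j$. Each $(n+1)b_j$ is a probability density, and $\sum_jb_j=1$. Hence $\int\tilde r=1$, and Jensen's inequality gives $\int f(\tilde r)\le\int f(r)$. Thus $\tilde r\in\mathcal R$, and $\int rh_{n,K}=\int\tilde r\varphi_B\ge\Gamma(\varphi_B)$. ∎

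### A.3 Proofs of Theorem 2 and Corollary 1

Constants in this subsection depend only on $f$, $\rho$ and $I$. When $0<g(\beta)<\beta<1$, the constraint defining $g(\beta)$ is active, so
$$\beta r_-+(1-\beta)r_+=1,\qquad\beta f(r_-)+(1-\beta)f(r_+)=\rho.\tag{5}$$
The derivative of that constraint in $z$ is $-D\ne0$. By the implicit function theorem, $g$ is $C^2$ near $I$. In particular, $r_-$, $r_+$ and $D$ stay in a compact subset of $(0,\infty)$ as $\beta$ ranges over $I$.

The main step is an expansion of $\Gamma$ around indicator functions. For $x\in[0,1]$, define
$$\tau(x)=(f')^{-1}\big(f'(r_+)-Dx\big),\qquad J(x)=\int_0^x\tau-x\int_0^1\tau .$$
Then $\tau(0)=r_+$, $\tau(1)=r_-$ and $J(0)=J(1)=0$. Moreover, $J''=-D/f''(\tau)$ is bounded above by a negative constant. Hence, for some $c_0>0$,
$$J(x)\ge c_0\,x(1-x).\tag{6}$$

**Lemma 2.** *Let $h:[0,1]\to[0,1]$ be measurable with $\int h=\beta\in I$, and let $v=\int h(1-h)$. Then*
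$$0\le\Gamma(h)-g(\beta)-\int J(h)\le Cv^2.$$

*Proof.* Put $\eta=f'(r_+)/D$ and $L(x,t)=(x-\eta)t+f(t)/D$. The convex function $L(x,\cdot)$ is stationary at $\tau(x)$. Its minimum value $\psi(x)$ satisfies $\psi'=\tau$, so
$$\psi(x)=x\psi(1)+(1-x)\psi(0)+J(x).$$
By (5), $\eta-\rho/D+\beta\psi(1)+(1-\beta)\psi(0)=\beta r_-=g(\beta)$. Every $r\in\mathcal R$ therefore satisfies
$$\int rh\ \ge\ \eta-\frac\rho D+\int L(h,r)\ \ge\ \eta-\frac\rho D+\int\psi(h)\ =\ g(\beta)+\int J(h).\tag{7}$$
This proves the lower bound.

For the upper bound we may assume that $v$ is small, since $\Gamma\le1$. Any Lipschitz function $\chi$ on $[0,1]$ satisfies
$$|\chi(x)-x\chi(1)-(1-x)\chi(0)|\le2\,\mathrm{Lip}(\chi)\,x(1-x).$$
Applying this to $\tau$ and $f\circ\tau$, and using (5), gives
$$\int\tau(h)=1+O(v),\qquad\int f(\tau(h))=\rho+O(v).$$

We now correct these two errors. Set
$$r_\sigma=\tau(h)+\Big(1-\int\tau(h)\Big)+\sigma(\beta-h),\qquad H(\sigma)=\int f(r_\sigma).$$
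For small $v$ and $|\sigma|$, the function $r_\sigma$ is a density with values in a fixed compact subset of $(0,\infty)$. Hence $H''$ is bounded. Also $H(0)=\rho+O(v)$, and
$$H'(0)=\int\big(f'(r_+)-Dh\big)(\beta-h)+O(v)=D\beta(1-\beta)+O(v).$$
So $H(\sigma)=\rho$ for some $\sigma=O(v)$.

For this $r_\sigma$, the first inequality in (7) is an equality. The second loses only $O(v^2)$, because $\|r_\sigma-\tau(h)\|_\infty=O(v)$ and $L(x,\cdot)$ is stationary at $\tau(x)$. ∎

*Proof of Theorem 2.* Let $N=n+1$ and $h=h_{n,k}$. Then $\int h=\beta$. With $U'_{(k)}$ an independent copy of $U_{(k)}$, we have $v=\frac12\mathbb E|U_{(k)}-U'_{(k)}|=O(n^{-1/2})$. By Lemma 2, it remains to evaluate $\int J(h)$ up to $O(1/n)$.

Write $U_{(k)}=\sum_{i\le k}E_i/\Sigma$, where $E_1,\dots,E_N$ are independent standard exponentials with sum $\Sigma$. The variable
$$V=\sum_{i=1}^N(\mathbf 1\{i\le k\}-\beta)(E_i-1)$$
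has variance $N\beta(1-\beta)$, and
$$U_{(k)}-\beta-V/N=(U_{(k)}-\beta)(1-\Sigma/N).$$
By Cauchy–Schwarz, the right side has $L^1$ norm $O(1/n)$.

The mean central limit theorem [8] states that, for independent centered summands of total variance one, the $L^1$ distance between the c.d.f. of their sum and $\Phi$ is at most the sum of their third absolute moments. Put $\varsigma^2=\beta(1-\beta)/N$. It follows that the c.d.f.s of $U_{(k)}$ and $\mathsf N(\beta,\varsigma^2)$ are within $O(1/n)$ in $L^1(\mathbb R)$. Since $J$ is Lipschitz and vanishes at $0$ and $1$,
$$\int_0^1J(h)=\varsigma\int_{\mathbb R}J(\Phi(x))\,dx+O(1/n).$$

The last integral is positive by (6). Integration by parts shows that it equals
$$-\mathbb E[W\tau(\Phi(W))]=\mathbb E[W\tau(1-\Phi(W))]=\frac{\kappa(\beta)}{\sqrt{\beta(1-\beta)}}.$$
This proves the first expansion.

For the second, $g$ is bounded and is $C^2$ near $I$. Hence $|g(u)-g(\beta)-g'(\beta)(u-\beta)|\le C(u-\beta)^2$ for all $u\in[0,1]$. Substitute $u=U_{(k)}$ and take expectations. ∎

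*Proof of Corollary 1.* Convexity gives $g'(\beta_\alpha)\ge(1-\alpha)/\beta_\alpha>0$. The formula for $\kappa$ shows that it is Lipschitz near $\beta_\alpha$. Write
$$\frac k{n+1}=\beta_\alpha-\frac{\kappa(\beta_\alpha)}{g'(\beta_\alpha)\sqrt n}+\frac xn.$$
Theorem 2 gives $G_{n,k}=1-\alpha+g'(\beta_\alpha)x/n+O(1/n)$, uniformly over $|x|\le\sqrt n$. As $G_{n,k}$ is nondecreasing in $k$, it crosses $1-\alpha$ at some $x=O(1)$. ∎

## B Proofs of results on optimal procedures

### B.1 Proof of Theorem 3

The first equality in the theorem follows from Theorem 1. The second holds because $F_0^-(F_0^{-1}(u))\le u$, with equality for continuous $F_0$. We construct $K$ and prove the three inequalities.

*Constructing the rank.* For positive integers $x_0<\dots<x_n$, let $c_j(x)$ be the probability that $T\ge x_j$ when $T$ is given the other $n$ integers in uniformly random order.

Color each such $(n+1)$-set by the vector $(\lfloor mc_j(x)\rfloor)_{j=0}^n$. The infinite Ramsey theorem gives an infinite set $A_m\subset\mathbb N$ whose $(n+1)$-subsets all have the same color. Passing to a subsequence of $m$, we obtain $a\in[0,1]^{n+1}$ and $\varepsilon_m\to0$ such that
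$$|c_j(x)-a_j|\le\varepsilon_m\quad\text{for all }j\text{ and all }x_0<\dots<x_n\text{ in }A_m.\tag{8}$$

The $a_j$ are nonincreasing. Indeed, for $j<n$, take $x_0<\dots<x_{n+1}$ in $A_m$, and give $T$ all of these points except $x_j$ and $x_{j+2}$. The omitted points exceed $j$ and $j+1$ sample points, respectively. Since $\mathbb P(T\ge x_j)\ge\mathbb P(T\ge x_{j+2})$, inequality (8) gives $a_j\ge a_{j+1}-2\varepsilon_m$. We may thus define $K$ by $\mathbb P(K>j)=a_j$.

*Approximating its profile.* Let $P_m$ be uniform on the $m$ smallest points $y_1<\dots<y_m$ of $A_m$, with c.d.f. $F_m$. Except with probability at most $n^2/m$, a sample of size $n$ from $P_m$ has no ties and avoids a given $y_i$. The number of its points below $y_i$ is $\mathrm{Bin}(n,(i-1)/m)$. Conditioning on the unordered sample and using (8), we obtain
$$\Big|\mathbb P(T\ge y_i)-h_{n,K}\Big(\frac{i-1}m\Big)\Big|\le\varepsilon_m+\frac{n^2}m.$$
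Hence $h_m(u):=\mathbb P(T\ge y_{\lfloor mu\rfloor+1})$ converges to $h_{n,K}(u)$ uniformly on $[0,1)$.

*The three inequalities.* For $r\in\mathcal R$, let $P$ be the image of $r(u)\,du$ under $u\mapsto y_{\lfloor mu\rfloor+1}$. Data processing gives $D_f(P\|P_m)\le\rho$. The coverage under $P$ is $\int rh_m$, which tends to $\int rh_{n,K}$. This proves the first inequality.

Next, $h_m(u)=\mathbb P(F_m(T)>u)$ and $|F_m-F_m^-|\le1/m$. So $F_m^-(T)$ converges in distribution to $U_{(K)}$, which proves the second.

Finally, take $j=n$ in (8) and let $x_n\to\infty$ within $A_m$. This shows that $\mathbb P(T=\infty)\ge a_n-\varepsilon_m-n^2/m$ under $P_m$, which proves the third. ∎

### B.2 Proof of Corollary 2

If $T$ is valid and $T<\infty$ almost surely, the rank in Theorem 3 satisfies $K\le n$. Hence $G_{n,n}\ge\Gamma(h_{n,K})\ge1-\alpha$. Conversely, $S_{(n)}$ is valid whenever $G_{n,n}\ge1-\alpha$.

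*Asymptotics of $n^\star$.* Let $f(t)=t\log t$ and $M(\lambda)=\int_0^1e^{\lambda u^n}du$. Then
$$1-G_{n,n}=\sup_{r\in\mathcal R}\int r(u)u^n\,du=\min_{\lambda>0}\frac{\rho+\log M(\lambda)}\lambda.$$
The upper bound here is the Gibbs inequality. Equality holds at the density $e^{\lambda u^n}/M(\lambda)$ whose divergence is $\rho$. Such a $\lambda$ exists because this divergence increases continuously from $0$ to $\infty$.

Thus $G_{n,n}\ge1-\alpha$ exactly when $M(\lambda)\le e^{\alpha\lambda-\rho}$ for some $\lambda>\rho/\alpha$. Define
$$A(\lambda)=\sum_{j\ge1}\frac{\lambda^j}{j\cdot j!}=\int_0^\lambda\frac{e^t-1}t\,dt\sim\frac{e^\lambda}\lambda\qquad(\lambda\to\infty).$$
Since $M(\lambda)-1=\sum_{j\ge1}\lambda^j/(j!\,(nj+1))$, it lies between $A(\lambda)/(n+1)$ and $A(\lambda)/n$. Consequently $n^\star$ is within $1$ of
$$\inf_{x>0}\frac{A(\rho/\alpha+x)}{e^{\alpha x}-1}=(1+o(1))\,e^{\rho/\alpha}\inf_{x>0}\frac{\alpha e^x}{(\rho+\alpha x)(e^{\alpha x}-1)}.$$

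At $x=1$ the last ratio tends to $e/\rho$. For a matching lower bound, use $e^{\alpha x}-1\le\alpha xe^{\alpha x}$ and $\rho+\alpha x\le\rho e^{\alpha x/\rho}$. With $c=1-\alpha-\alpha/\rho$, the ratio is at least $e^{cx}/(\rho x)\ge ce/\rho$. Since $c\to1$, the claim for $n^\star$ follows.

*The earlier bounds.* Proposition 1 gives $n_1\ge n_2\ge n^\star$. Let $\omega:\mathbb R\to(0,\infty)$ be the inverse of $x\mapsto\rho/x-\log x$. It is convex and decreasing.

For $0<t\le e^{-\rho}$, the number $x=\omega(-\log t)$ lies in $(t,1]$ and satisfies $x\log(x/t)=\rho$. The KL-divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(t)$ is then at most $\rho$, so $1-g(1-t)\ge x$.

Apply this with $t=1-U_{(n)}$ and $n=n_2$. The variable $-\log t$ is the maximum of $n$ standard exponentials, and has mean at most $1+\log n$. Jensen's inequality gives
$$\alpha\ge1-\mathbb E\,g(U_{(n)})\ge\omega(1+\log n)-\omega(0)(1-e^{-\rho})^n.$$
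Because $n\ge n^\star$, the subtracted term is at most $\alpha^3$ for small $\alpha$. Therefore
$$1+\log n_2\ge\frac\rho{\alpha+\alpha^3}-\log(\alpha+\alpha^3)=\frac\rho\alpha+\log\frac1\alpha-o(1).\qquad∎$$

### B.3 Proof of Theorem 4

For $P_0\in\mathcal P_\Lambda$, the quantile function $q=F_0^{-1}$ is an increasing $\Lambda$-Lipschitz bijection of $[0,1]$.

*Part (a).* Validity follows from Theorem 1, applied to $S''$ conditionally on $S'$.

Let $T$ be feasible for the oracle problem, and set $B=F_0(T)$. Testing $T$ against the distributions $r(F_0)\,dP_0$, $r\in\mathcal R$, gives $\Gamma(\varphi_B)\ge1-\alpha$. By Proposition 1, the distribution $w^\circ$ of $K^\circ=\lfloor(m+1)B+\xi\rfloor$ is feasible in Algorithm 1.

In this part, let $U_{(k)}$ refer to a sample of size $m$, and put $\mu_k=\mathbb E\,q(U_{(k)})$. Since $q(B)=T$,
$$\sum_kw_k^\circ\mu_k-\mathbb E\,T\le\Lambda\,\mathbb E|U_{(K^\circ)}-B|\le\Lambda\Big(\frac1{2\sqrt m}+\frac1{m+1}\Big)\le\frac\Lambda{\sqrt m}.$$
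By the optimality of $\hat w$,
$$\mathbb E\,\hat T=\mathbb E\sum_k\hat w_k\mu_k\le\sum_kw_k^\circ\mu_k+\mathbb E\max_k(\mu_k-S'_{(k)}).$$
Jensen's inequality bounds the last term by
$$\mathbb E\max_k(S''_{(k)}-S'_{(k)})\le2\Lambda\,\mathbb E\max_{1\le k\le m}|U_{(k)}-k/m|\le\Lambda\sqrt{2\pi/m}.$$
The final step integrates the Dvoretzky–Kiefer–Wolfowitz bound $\mathbb P(\|\hat F_m-F\|_\infty>t)\le2e^{-2mt^2}$ for the empirical c.d.f. [13]. Now use $m\ge n/3$ and $\sqrt3(1+\sqrt{2\pi})<7$, and take the infimum over $T$.

*Part (b).* We construct two nearby distributions whose oracles behave differently. Put $\gamma=1-\alpha<\beta_\alpha$. Let $P^p$ have density $p/\gamma$ on $[0,\gamma]$ and $(1-p)/\alpha$ on $(\gamma,1]$. The condition on $\Lambda$ ensures that $P^p\in\mathcal P_\Lambda$ for $p$ near $\beta_\alpha$.

The function $g$ is continuous and $g(p)/p$ is nondecreasing. So for small $\delta\in(0,\gamma)$ there are $p_\pm$ with
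$$g(p_\pm)=\gamma\pm\delta,\qquad|p_\pm-\beta_\alpha|\le\delta/\gamma.$$
The KL-divergence between $P^{p_+}$ and $P^{p_-}$ is $O(\delta^2)$. Take $\delta=c_1/\sqrt n$ with $c_1$ small. By Pinsker's inequality, their $n$-fold products are then within $1/4$ in total variation.

The test distribution $P^{\gamma\pm\delta}$ lies in the ball around $P^{p_\pm}$. Its c.d.f. is $t\pm\delta\Delta(t)$, where $\Delta(t)=\min\{t/\gamma,(1-t)/\alpha\}\in[0,1]$. Write $\mathbb E_\pm$ for expectation when $P_0=P^{p_\pm}$. Every valid rule satisfies
$$\mathbb E_+T\ge\gamma-\delta\,\mathbb E_+\Delta(T),\qquad\mathbb E_-T\ge\gamma+\delta\,\mathbb E_-\Delta(T).$$

At $P^{p_-}$, the oracle may return $1$ with probability $\gamma$, and $0$ otherwise. At $P^{p_+}$, it may return $\gamma$ with probability $\gamma/(\gamma+\delta)$, and $0$ otherwise. Hence
$$\mathrm{OPT}(P^{p_-})\le\gamma,\qquad\mathrm{OPT}(P^{p_+})\le\frac{\gamma^2}{\gamma+\delta}\le\gamma-\frac\delta2.$$
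The two excess sizes therefore sum to at least
$$\delta\Big(\tfrac12+\mathbb E_-\Delta(T)-\mathbb E_+\Delta(T)\Big)\ge\frac\delta4.$$
One of them is at least $c_1/(8\sqrt n)$.

*Part (c).* By Theorem 1(b), validity requires $k_n\ge k_n^\star$. Corollary 1 then gives $\liminf_n\mathbb E\,S_{(k_n)}\ge q(\beta_\alpha)$.

For the strict inequality, let $B$ be uniform on $[\beta-\varepsilon,\beta+\varepsilon]$, where $\beta=\beta_\alpha-c\varepsilon$. Then $\int\varphi_B=\beta$ and $\int\varphi_B(1-\varphi_B)=\varepsilon/3$. Apply Lemma 2 and (6) on a fixed interval $I$ around $\beta_\alpha$ to get
$$\Gamma(\varphi_B)\ge g(\beta_\alpha-c\varepsilon)+c_0\varepsilon/3.$$
For $c=c_0/(3g'(\beta_\alpha))$, convexity of $g$ shows that the right side is at least $1-\alpha$.

If $D_f(P\|P_0)\le\rho$, the law of $F_0(S)$ under $P$ is within divergence $\rho$ of the uniform law. The function $\varphi_B$ is continuous and vanishes at $1$. Lemma 1 thus shows that $T=q(B)$ covers with probability at least $\Gamma(\varphi_B)$, so $T$ is feasible for the oracle. Since $q'(\beta_\alpha)>0$, for small $\varepsilon$ we have
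$$\mathrm{OPT}(P_0)\le\mathbb E\,q(B)=q(\beta_\alpha)-c\varepsilon\,q'(\beta_\alpha)+o(\varepsilon)<q(\beta_\alpha).\qquad∎$$
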